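# Asymptotics of PDE-regularized regression on a fixed mesh: A short proof by comparison with ordinary least squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the two asymptotic theorems of Arnone, Negri, Panzica and Sangalli (2023) on semiparametric regression in three-dimensional domains. The mesh is fixed and the signal lies in its finite element space. The errors are uncorrelated; for the normal limits they are independent with uniformly integrable squares, for instance i.i.d. One convexity inequality shows that the penalty acts as a shift of the data vector, of Euclidean length $O_p(\sqrt n\lambda_n)$. Both theorems follow together, with no analysis of the penalized inverse and no expansion in the smoothing parameter $\lambda_n$. Consistency of both estimators and normality of the regression coefficients are obtained under the original design hypotheses. The normal limit of the field estimator is false under its printed design hypothesis alone. We prove it under a negligibility condition that follows from the hypotheses of the second theorem and is necessary for non-Gaussian i.i.d. errors.

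**KEYWORDS**

asymptotic normality, convexity, finite elements, penalized least squares, semiparametric regression

## 1 | INTRODUCTION

This note concerns the estimation of a signal from noisy measurements taken inside a volume of irregular shape, such as the gray matter of the brain. Spatial regression with partial differential equation regularization (SR-PDE) fits such data by penalized least squares over a finite element space. The approach was developed for planar domains (see, e.g., Azzimonti et al., 2015; Sangalli et al., 2013) and extended to volumes by Arnone et al. (2023). The main theoretical results of that paper, its Theorems 1 and 2, assert consistency and asymptotic normality on a fixed mesh, for the field and for the regression coefficients respectively.

Several related results are available. The closest are those of Ferraccioli et al. (2021) for planar domains. De Sanctis et al. (2025) state space-time analogs with Gaussian errors, and Arnone et al. (2022) study rates for the bias and variance. Outside SR-PDE, fixed-dimensional limits with a vanishing penalty appear in Knight and Fu (2000) and Yu and Ruppert (2002).

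There are two standard routes to results of this kind. One starts from the penalized estimating equations and controls the inverse of the penalized matrix. It obtains the limit for the field, and then transfers it to the coefficients through the joint law of two noise terms. The other proves convergence of a rescaled objective function and applies a theorem on the convergence of minimizers.

Here we only compare the value of the objective at two points: the SR-PDE estimator and the ordinary least squares (OLS) estimator. Pythagoras' theorem and the tangent inequality for a convex function bound the distance between the two fits in one line. That bound removes the penalty from both estimators at once, for consistency as well as normality, and leaves a weighted sum of the errors.

The ingredients are classical. The inequality is a form of the bound on the displacement of a proximal map (Brézis, 1973). The weights are those of partitioned regression (Frisch & Waugh, 1933). The negligibility condition on the weights, and the argument for its necessity, go back to Eicker (1963) and Huber (1973). Our contribution is the resulting proof, together with a counterexample showing that one of the printed assertions needs that condition.

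Section 2 sets out the model, the inequality and the theorems. Section 3 examines the assumptions, and Section 4 compares the argument with earlier ones. The entire proof of the theorems is in Sections A and B of the Appendix.

## 2 | SEMIPARAMETRIC REGRESSION WITH PDE PENALIZATION ON A FIXED MESH

Fix a tetrahedral mesh with $N$ nodes and nodal basis $\boldsymbol\psi=(\psi_1,\dots,\psi_N)^\top$. Let $(\mathbf p_i,\mathbf w_i)$, $i\ge1$, be a sequence of locations and covariate vectors, with $\mathbf w_i\in\mathbb R^q$. We treat this sequence as fixed; if it is random, assumptions and conclusions are conditional on it. Let $\Psi$ and $W$ have rows $\boldsymbol\psi(\mathbf p_i)^\top$ and $\mathbf w_i^\top$, $i\le n$. The data are

$$\mathbf z=W\boldsymbol\beta+\Psi\mathbf f+\boldsymbol\epsilon, \tag{1}$$

where the errors are uncorrelated, with mean zero and variance $\sigma^2>0$. Writing the signal as $\Psi\mathbf f$ expresses the premise of Arnone et al. (2023) that the mesh is rich enough to represent it.

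Set

$$Q=I-W(W^\top W)^{-1}W^\top,\qquad A_n=(\Psi^\top Q\Psi/n)^{-1},\qquad \Sigma_n=W^\top W/n.$$

As in the source, these inverses are assumed to exist for large $n$, and only such $n$ are considered. Without covariates, $Q=I$ and all terms involving $W$ are omitted. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

The PDE enters through $P=R_1^\top R_0^{-1}R_1$ and $\mathbf r=R_1^\top R_0^{-1}\mathbf u$. Here $R_0$ is the positive definite mass matrix, $R_1$ discretizes the differential operator, and $\mathbf u$ discretizes the forcing term. We use only that $P$ and $\mathbf r$ are fixed and that $P$ is positive semidefinite. For $\lambda_n\ge0$, the SR-PDE estimators are

$$\hat{\mathbf f}_n=(\Psi^\top Q\Psi/n+\lambda_nP)^{-1}(\Psi^\top Q\mathbf z/n+\lambda_n\mathbf r),\qquad \hat{\boldsymbol\beta}_n=(W^\top W)^{-1}W^\top(\mathbf z-\Psi\hat{\mathbf f}_n).$$

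These formulas say that $(\hat{\boldsymbol\beta}_n,\hat{\mathbf f}_n)$ is the stationary point, and hence the minimizer, of the convex function

$$J(\mathbf b,\mathbf v)=|\mathbf z-W\mathbf b-\Psi\mathbf v|^2+n\lambda_n\,g(\mathbf v),\qquad g(\mathbf v)=\mathbf v^\top P\mathbf v-2\mathbf r^\top\mathbf v. \tag{2}$$

### 2.1 | Comparison with ordinary least squares

Let $B=\Sigma_n^{-1}W^\top\Psi/n$, so that $Q\Psi=\Psi-WB$. Define the weight matrices

$$F=n^{-1/2}Q\Psi A_n,\qquad G=n^{-1/2}W\Sigma_n^{-1}-FB^\top.$$

Since $Q$ is an orthogonal projection and $QW=0$, multiplication gives, for all $\mathbf b$ and $\mathbf v$,

$$F^\top(W\mathbf b+\Psi\mathbf v)=\sqrt n\,\mathbf v,\qquad G^\top(W\mathbf b+\Psi\mathbf v)=\sqrt n\,\mathbf b, \tag{3}$$

$$F^\top F=A_n,\qquad G^\top G=\Sigma_n^{-1}+BA_nB^\top. \tag{4}$$

Let $(\tilde{\boldsymbol\beta},\tilde{\mathbf f})$ be the OLS estimator, which corresponds to $\lambda_n=0$. Denote the two fitted vectors and their difference by

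$$\hat{\mathbf z}=W\hat{\boldsymbol\beta}_n+\Psi\hat{\mathbf f}_n,\qquad \tilde{\mathbf z}=W\tilde{\boldsymbol\beta}+\Psi\tilde{\mathbf f},\qquad \mathbf d=\hat{\mathbf z}-\tilde{\mathbf z}.$$

**Proposition 1.** *In model (1), for every $\lambda_n\ge0$ and every value of the errors, $\tilde{\mathbf f}=\mathbf f+F^\top\boldsymbol\epsilon/\sqrt n$ and*

$$\sqrt n(\hat{\mathbf f}_n-\mathbf f)=F^\top(\boldsymbol\epsilon+\mathbf d),\qquad \sqrt n(\hat{\boldsymbol\beta}_n-\boldsymbol\beta)=G^\top(\boldsymbol\epsilon+\mathbf d), \tag{5}$$

$$|\mathbf d|\le\sqrt n\,\lambda_n\,|F\nabla g(\tilde{\mathbf f})|. \tag{6}$$

Section A of the Appendix contains the proof.

### 2.2 | Asymptotic properties

The source specifies only the mean and variance of the errors, which cannot suffice for a normal limit (see Section 3). For the normal limits we use the following condition. It holds for all i.i.d. errors of finite variance.

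**(E)** The errors are independent, and $\sup_i\mathbb E[\epsilon_i^2;\,|\epsilon_i|>K]\to0$ as $K\to\infty$.

We also name a negligibility condition on the design.

**(L)** The longest row of $Q\Psi$ has length $o(\sqrt n)$.

**Theorem 1.** *In model (1), suppose that $A_n\to A$, with $A$ nonsingular.*

*(a) We have $\mathbb E|\hat{\mathbf f}_n-\mathbf f|^2=O(n^{-1}+\lambda_n^2)$. In particular, $\hat{\mathbf f}_n$ is consistent when $\lambda_n\to0$.*

*(b) Suppose that $\lambda_n=o(n^{-1/2})$ and that (E) holds. If (L) holds or the errors are Gaussian, then*

$$\sqrt n(\hat{\mathbf f}_n-\mathbf f)\xrightarrow{d}\mathcal N_N(0,\sigma^2A). \tag{7}$$

*Condition (L) is automatic if there are no covariates or if $\Sigma_n$ has a nonsingular limit.*

**Theorem 2.** *In model (1), suppose that $A_n\to A$ and $\Sigma_n\to\Sigma$, with both limits nonsingular. Put*

$$V_n=\Sigma^{-1}+n^{-2}\,\Sigma^{-1}W^\top\Psi A\Psi^\top W\Sigma^{-1}.$$

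*(a) We have $\mathbb E|\hat{\boldsymbol\beta}_n-\boldsymbol\beta|^2=O(n^{-1}+\lambda_n^2)$. In particular, $\hat{\boldsymbol\beta}_n$ is consistent when $\lambda_n\to0$.*

*(b) If $\lambda_n=o(n^{-1/2})$ and (E) holds, then*

$$V_n^{-1/2}\sqrt n(\hat{\boldsymbol\beta}_n-\boldsymbol\beta)\xrightarrow{d}\mathcal N_q(0,\sigma^2I). \tag{8}$$

The source writes the last limit as $\mathcal N_q(0,\sigma^2V_n)$. Since $V_n$ depends on $n$, (8) is the precise form of that assertion. Whenever $V_n\to V$, it gives $\sqrt n(\hat{\boldsymbol\beta}_n-\boldsymbol\beta)\xrightarrow{d}\mathcal N_q(0,\sigma^2V)$.

Both theorems are proved in Section B of the Appendix.

## 3 | NECESSITY OF THE ASSUMPTIONS

Theorem 1 of Arnone et al. (2023) asserts (7) with $A_n\to A$ as its only design hypothesis. The next result shows that this is not enough. It also shows that, for i.i.d. errors, Theorem 1(b) above covers every case in which the printed assertion is true.

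**Proposition 2.** *(a) In model (1), let the errors be i.i.d. and non-Gaussian. Suppose that $A_n\to A$, with $A$ nonsingular, and that $\lambda_n=o(n^{-1/2})$. Then (7) implies (L).*

*(b) For linear elements on any tetrahedral mesh, there is a design sequence with $q=1$ for which $A_n$ has a nonsingular limit and (L) fails.*

The proof is in Section C of the Appendix and plays no part in the proof of the theorems.

The other conventions made explicit in Section 2 cannot simply be dropped either.

- **Representation of the signal.** Suppose the design repeats finitely many locations and omits a node. A general smooth signal can then be changed at that node without changing the data, so its nodal values cannot be estimated consistently.
- **Dependence.** If all the errors equal $\epsilon_1$, each coordinate of $\tilde{\mathbf f}-\mathbf f$ equals $\epsilon_1$, because the basis functions sum to one.
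- **Uniform integrability.** Let the errors be independent, with $\epsilon_i=\pm\sigma i$ with probability $1/(2i^2)$ each, and $\epsilon_i=0$ otherwise. Almost surely only finitely many are nonzero. Under (L), $F^\top\boldsymbol\epsilon$ then tends to zero.

## 4 | DISCUSSION

Compared with the route through the estimating equations, Proposition 1 removes three tasks. The matrix $(\Psi^\top Q\Psi/n+\lambda_nP)^{-1}$ is never analyzed. The bias and covariance of the penalized estimators are never computed. No joint limit is needed to pass from the field to the coefficients, since each estimator is a linear image of the same vector $\boldsymbol\epsilon+\mathbf d$. The two conditions on $\lambda_n$ also have a single explanation: they ensure that $|\mathbf d|=o_p(\sqrt n)$ and $|\mathbf d|=o_p(1)$, respectively.

Compared with the route of Knight and Fu (2000), the proof needs no limiting objective, no theorem on the convergence of minimizers, and no limit for the full Gram matrix of $[W\ \Psi]$. These comparisons are between methods. We have not seen the online supplements in which Arnone et al. (2023) and De Sanctis et al. (2025) give their proofs, and we make no line-by-line comparison with them.

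Finally, (6) holds for every realization of the data, so $\lambda_n$ may be chosen from the data. Under the remaining hypotheses of the theorems, $\lambda_n=o_p(1)$ gives consistency in probability, and $\lambda_n=o_p(n^{-1/2})$ gives (7) and (8). Meshes that are refined as $n$ grows are outside the scope of these results.

## APPENDIX

### A | Proof of Proposition 1

The OLS residual $\mathbf z-\tilde{\mathbf z}$ is orthogonal to the column space of $[W\ \Psi]$. That space contains $\mathbf d$ and the columns of $F$ and $G$. Hence, by (3) and (1),

$$\sqrt n\,\hat{\mathbf f}_n=F^\top\hat{\mathbf z}=F^\top(\mathbf z+\mathbf d)=\sqrt n\,\mathbf f+F^\top(\boldsymbol\epsilon+\mathbf d).$$

The same line with $G$ completes (5). With $\lambda_n=0$ it gives the formula for $\tilde{\mathbf f}$, and so $\sqrt n(\hat{\mathbf f}_n-\tilde{\mathbf f})=F^\top\mathbf d$.

By Pythagoras' theorem, $|\mathbf z-\hat{\mathbf z}|^2=|\mathbf z-\tilde{\mathbf z}|^2+|\mathbf d|^2$. The inequality $J(\hat{\boldsymbol\beta}_n,\hat{\mathbf f}_n)\le J(\tilde{\boldsymbol\beta},\tilde{\mathbf f})$ and the convexity of $g$ therefore yield

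$$|\mathbf d|^2\le n\lambda_n\{g(\tilde{\mathbf f})-g(\hat{\mathbf f}_n)\}\le n\lambda_n\nabla g(\tilde{\mathbf f})^\top(\tilde{\mathbf f}-\hat{\mathbf f}_n)=-\sqrt n\,\lambda_n\{F\nabla g(\tilde{\mathbf f})\}^\top\mathbf d.$$

The Cauchy–Schwarz inequality gives (6). ∎

### B | Proofs of Theorems 1 and 2

*The weights.* By (4), $\|F\|$ is bounded. Under (L), the rows of $F$ tend to zero uniformly. The rows of $\Psi$ are bounded, so (L) holds when there are no covariates.

If $\Sigma_n\to\Sigma$, with $\Sigma$ nonsingular, then

$$|\mathbf w_n|^2/n=\operatorname{tr}\Sigma_n-(1-1/n)\operatorname{tr}\Sigma_{n-1}\to0,$$

and hence $\max_{i\le n}|\mathbf w_i|=o(\sqrt n)$. Also $\|W\|$ and $\|\Psi\|$ are $O(\sqrt n)$, so $W^\top\Psi/n$ and $B$ are bounded. Thus $Q\Psi=\Psi-WB$ satisfies (L), and the rows of $G$ tend to zero uniformly. By (4), $\|G\|$ is bounded and $G^\top G-V_n\to0$.

*Consistency.* The map $\nabla g$ is affine and $\mathbb E|\tilde{\mathbf f}-\mathbf f|^2=\sigma^2\operatorname{tr}(A_n)/n$. So (6) gives

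$$\mathbb E|\mathbf d|^2=O(n\lambda_n^2). \tag{9}$$

Take $C=F$ for Theorem 1 and $C=G$ for Theorem 2. Then

$$\mathbb E|C^\top(\boldsymbol\epsilon+\mathbf d)|^2\le2\sigma^2\operatorname{tr}(C^\top C)+2\|C\|^2\,\mathbb E|\mathbf d|^2=O(1+n\lambda_n^2).$$

By (5), this proves part (a) of both theorems.

*Normality.* Take $C=F$ and $M=A$ for Theorem 1. Take $C=GV_n^{-1/2}$ and $M=I$ for Theorem 2; here $V_n^{-1/2}$ is bounded because $V_n\succeq\Sigma^{-1}$. In both cases $C^\top C\to M$, and $C^\top\mathbf d\to0$ in probability by (9). By (5), it remains to show that $C^\top\boldsymbol\epsilon\xrightarrow{d}\mathcal N(0,\sigma^2M)$.

For independent Gaussian errors this is immediate. Otherwise, the rows $\mathbf c_i^\top$ of $C$ satisfy $\delta_n=\max_i|\mathbf c_i|\to0$. For each $\eta>0$, (E) then gives

$$\sum_{i\le n}\mathbb E\big[|\mathbf c_i\epsilon_i|^2;\,|\mathbf c_i\epsilon_i|>\eta\big]\le\operatorname{tr}(C^\top C)\,\sup_i\mathbb E\big[\epsilon_i^2;\,|\epsilon_i|>\eta/\delta_n\big]\to0.$$

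This is Lindeberg's condition. The Lindeberg–Feller theorem (van der Vaart, 1998, Proposition 2.27) states that sums of independent centered vectors which satisfy it, and whose covariance matrices converge, tend in distribution to the centered normal law with the limiting covariance. Applied to $C^\top\boldsymbol\epsilon=\sum_i\mathbf c_i\epsilon_i$, it proves (7) and (8). ∎

### C | Proof of Proposition 2

*(a)* Suppose that (L) fails. The entries of $F$ are bounded and $Q\Psi/\sqrt n=FA_n^{-1}$. So there are a column $k$, a subsequence, and indices $i_n$ such that $F_{i_nk}\to c\ne0$.

The $k$th coordinate of $F^\top\boldsymbol\epsilon$ is $F_{i_nk}\epsilon_{i_n}+Y_n$, where $Y_n$ is centered, has bounded variance, and is independent of $\epsilon_{i_n}$. Along a further subsequence, $Y_n$ converges in distribution to some $Y$. By (5) and (9), the limit (7) would make $c\epsilon_1+Y$ normal, with $Y$ taken independent of $\epsilon_1$. Cramér's (1936) theorem states that if a sum of two independent random variables is normal, then each is normal or constant. Thus $\epsilon_1$ would be Gaussian, a contradiction.

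*(b)* Number the nodes so that the first two are joined by an edge. With $\mathbf e_1,\mathbf e_2$ the first two coordinate vectors of $\mathbb R^N$, put $\mathbf s=(\mathbf e_1+\mathbf e_2)/2$ and $\mathbf t=(\mathbf e_1-\mathbf e_2)/4$. For $|x|\le2$, the vector $\mathbf s+x\mathbf t$ is the value of $\boldsymbol\psi$ at a point of that edge.

As $m$ ranges over $3!,4!,\dots$, the blocks $[m,2m]$ are disjoint. Define

$$(x_j,y_j)=\begin{cases}(1,\sqrt m)&\text{if } j=m,\\ (1+\log(j/m),\,1)&\text{if } m<j\le2m,\\ (1,0)&\text{if } j\text{ lies in no block.}\end{cases}$$

The observations come in rounds of $N+2$. Round $j$ has one observation at each node, with covariate $0$. It also has two observations at the points where $\boldsymbol\psi=\mathbf s\pm x_j\mathbf t$, with covariates $\pm y_j$. After $T\ge6$ rounds, with sums over $j\le T$,

$$\Psi^\top Q\Psi=T(I+2\mathbf s\mathbf s^\top)+2\left\{\sum x_j^2-\frac{(\sum x_jy_j)^2}{\sum y_j^2}\right\}\mathbf t\mathbf t^\top,\qquad B=\frac{\sum x_jy_j}{\sum y_j^2}\,\mathbf t^\top. \tag{10}$$

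Let $m$ be the largest factorial not exceeding $T$, and let $\tau=\min(T/m,2)$. Earlier blocks contribute $o(m)$ to each of $\sum y_j^2$, $\sum x_jy_j$ and $\sum(x_j^2-1)$. On the current block we use Riemann sums and the integrals

$$\int_1^\tau(1+\log v)\,dv=\tau\log\tau,\qquad\int_1^\tau\{(1+\log v)^2-1\}\,dv=\tau\log^2\tau.$$

Uniformly in $\tau\in[1,2]$, this gives

$$\sum y_j^2=m\tau+o(m),\qquad\sum x_jy_j=m\tau\log\tau+o(m),\qquad\sum x_j^2=T+m\tau\log^2\tau+o(m).$$

The expression in braces in (10) is therefore $T+o(T)$. Along complete rounds,

$$\Psi^\top Q\Psi/n\to(I+2\mathbf s\mathbf s^\top+2\mathbf t\mathbf t^\top)/(N+2),$$

which is positive definite. The limit holds along all $n$, because $\mathbf v^\top\Psi^\top Q\Psi\mathbf v=\min_b|\Psi\mathbf v-Wb|^2$ is nondecreasing in $n$ for each $\mathbf v$. Hence $A_n$ has a nonsingular limit.

Now take $T=2m$, so that $n=2(N+2)m$ and $B\to(\log2)\,\mathbf t^\top$. The row of $Q\Psi=\Psi-WB$ with covariate $\sqrt m$ has length $\{|\mathbf t|\log2+o(1)\}\sqrt m$. This is of order $\sqrt n$, so (L) fails. ∎
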